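# Learning Socially Optimal Loads under Independent Cost Noise, with Regret Polylogarithmic in the Number of Resources

Claude

*Autonomous unpublished manuscript*

## Abstract

A central authority steers agents who gradually reallocate loads over $m$ resources, and it observes a noisy cost on each utilized resource. Feasible loads form a known compact convex subset of $[0,1]^m$ and sum to at most $L$. The total cost of each resource is an unknown convex function of its load, with slopes in $[0,1]$. We assume that the noise is sub-Gaussian with scale $\nu$ and independent across resources, and that the agents' step sizes are at least $a$. We construct a rule whose expected regret against the social optimum over $T$ steps is $O\big(L(\nu+a^{-1/2})\sqrt T\log^2(2mT)\big)$. Thus the number of resources enters only through a logarithm, although marginal costs are never observed. For fixed $\nu$ and $a$, the bound is optimal up to the logarithmic factor. In congestion games with Bayesian agents, the rule can be implemented by tolls, provided that rebates are allowed when the network has cycles. The proof uses Gaussian hypercontractivity to experiment on all resources at once while rarely overloading any of them.

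**Keywords:** Congestion games, Adaptive pricing mechanisms, Bayesian learning, Bandit convex optimization

## 1. Introduction

### 1.1. Learning dynamics

We build on the load allocation model of Wu, Amin and Ozdaglar (2020). Let $E$ be a set of $m$ resources. The feasible load vectors form a nonempty compact convex set $X\subseteq[0,1]^E$, and $\sum_e x_e\le L$ on $X$, where $1\le L\le m$. In a routing game with unit total demand, $L$ can be taken to be the largest number of resources on a route.

Resource $e$ has an unknown latency function $\ell_e$. Its total cost is $C_e(x_e)\triangleq x_e\ell_e(x_e)$, and the social cost is $C(x)\triangleq\sum_eC_e(x_e)$. Let $x^*$ minimize $C$ on $X$.

In step $k$ the load is $x^k$. A cost $y_e^k$ with mean $\ell_e(x^k_e)$ is observed on each resource with $x_e^k>0$, and we set $x_e^ky_e^k=0$ on the other resources. The load then moves toward a *preferred load* $u^{k+1}\in X$:

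$$x^{k+1}=(1-a^k)x^k+a^ku^{k+1}.\tag{1}$$

In Wu et al. (2020), the preferred load is determined by a public Bayesian belief and by tolls. We first let a central authority choose it directly, using past observations and its own randomness. Section 4 implements this choice through tolls.

Our assumptions are as follows.

**(B1)** *Each $C_e$ is convex, nondecreasing and $1$-Lipschitz on $[0,1]$, with $C_e(0)=0$.*

**(B2)** *Given the entire history up to and including $x^k$, the errors $\zeta_e^k\triangleq x_e^ky_e^k-C_e(x_e^k)$ are independent across $e$, and $\zeta^k_e$ is sub-Gaussian with scale $\nu(x_e^k+L/m)$, where $\nu>0$.*

**(B3)** *$a^k\in[a,1]$ for all $k$, where $a>0$.*

Here $\zeta$ is sub-Gaussian with scale $b$ if $\mathbb E e^{r\zeta}\le e^{r^2b^2/2}$ for all real $r$. The main case of (B2) is that each observed cost $y^k_e$ has noise of scale $\nu$. The term $L/m$ also permits less accurate observations at small loads. In (B3), the step sizes may depend on everything observed so far, including $u^{k+1}$. The authority knows $X$, $L$, $\nu$, $a$ and the horizon $T$.

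We measure performance by the regret

$$R_T\triangleq\mathbb E\sum_{k=1}^T\big(C(x^k)-C(x^*)\big).$$

Since $0\le C\le L$ on $X$, we always have $R_T\le LT$.

### 1.2. Our contributions and related literature

Wu et al. (2020) prove that belief-based marginal cost tolls lead to the social optimum. Their result requires a finite parameter set containing the truth and an initial load that utilizes every resource. It also requires their assumption (A6): parameters that cannot be distinguished at a load must have equal latency derivatives there.

This last assumption removes the main difficulty. The optimal toll depends on $\ell_e'$, whereas the observations measure only $\ell_e$. Without such an assumption, myopic learning can stop at an uninformative action (Harrison et al., 2012). Wu et al. (2022) point out that local exploration is a remedy in concave games. Macault et al. (2022) study learning induced by random demand.

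We ask how much this exploration must cost in a large network. There are $m$ unknown derivatives. To estimate one of them the authority must vary a load, and feasibility may then force large and costly changes elsewhere. Theorem 1 shows that, under (B1)–(B3), the cost nevertheless depends only polylogarithmically on $m$, for every feasible set $X$ as above.

Section 4 derives the corresponding toll mechanism and a lower bound of order $L\min\{T,\nu\sqrt T\}$. It also shows that rules which always choose the optimum of some candidate parameter, such as posterior sampling, can suffer regret of order $\min\{m,T\}$.

For learning an *equilibrium*, mild dependence on the network size is available through exponential weights, since the observed latencies are gradients of the potential (Vu et al., 2021). For the *social optimum*, the closest results that we know are the following.

- Gollapudi et al. (2023) learn optimal routing from noisy travel times when latencies are linear.
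- Cui et al. (2024) allow smooth nonparametric latencies and exact equilibrium observations. They find $\epsilon$-optimal tolls in $O(m^2/\epsilon)$ rounds.
- General bandit convex optimization applies to $C$, with regret of order $d^{3/2}\sqrt T$ up to logarithms for bounded losses in dimension $d$ (Bakhtiari et al., 2026; see also Fokkema et al., 2024). In that general problem, polynomial dependence on $d$ is unavoidable (Dani et al., 2008).
- Fontaine et al. (2020) treat separable allocation on the simplex, with noisy observations of the derivatives.

To our knowledge, no earlier $\sqrt T$ bound for general feasible sets and nonparametric costs, with feedback on cost values only, avoids a polynomial factor in $m$.

Our proof borrows several ideas. Perturbed leaders and their smoothed potentials come from Kalai and Vempala (2005) and Abernethy et al. (2014). Absorbing noise into a perturbation resembles the random playout of Rakhlin et al. (2012). The logarithmic barrier that selects our perturbation scales is in the spirit of Lewis (1979). Estimable surrogates that approximately minorize a convex loss are central to Bubeck et al. (2017). The new ingredients are a self-tuning potential and the use of Nelson's (1973) hypercontractive inequality to turn its perturbed leader into a safe experiment.

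## 2. Regret Bound and Exploration Rule

**Theorem 1** *Assume (B1)–(B3). For every initial load $x^1\in X$, the rule defined below satisfies*

$$R_T\le c\,L\big(\nu+a^{-1/2}\big)\sqrt T\,\log^2(2mT),\tag{2}$$

*where $c$ is an absolute constant.*

We make no attempt to optimize constants. Set

$$n=100mT,\qquad \Lambda=\log n,\qquad \rho=\frac1{40\Lambda},\qquad H=\Big\lceil\frac{10\Lambda}a\Big\rceil,\qquad N=\Big\lceil\frac T{4H}\Big\rceil,$$

$$\kappa=\frac{15\nu}{\sqrt H},\qquad \varepsilon=\sqrt{\Lambda/N},\qquad \eta=\frac{\varepsilon}{64000\,\Lambda(1+\kappa)}.$$

If $N<4\Lambda$, then $T<176\Lambda^2/a$, and (2) follows from $R_T\le LT$ for any rule. We therefore assume $N\ge4\Lambda$. This gives $\varepsilon\le1/2$ and $HN\le T$.

We also discard every resource whose load varies by less than $1/n$ over $X$. That is, we project $X$ onto the other coordinates and lift each preferred load to its preimage of least norm. The discarded resources contribute at most $mT/n<1$ to the regret. From now on $E$ denotes the remaining set, which we may assume is nonempty, while $m$ keeps its original value.

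Let $W$ be a standard Gaussian vector in $\mathbb R^E$. Let $x^{e,+}$ and $x^{e,-}$ maximize and minimize $x_e$ over $X$, and put

$$x^0(W)\triangleq\frac1{|E|}\sum_{e}x^{e,\operatorname{sgn}W_e}\in X.$$

Then $x_e^0$ is nondecreasing in $W_e$, and

$$\mathbb E[W_ex^0_e(W)]\ge\frac1{mn\sqrt{2\pi}}\ge n^{-2}.\tag{3}$$

Our estimates of marginal costs will not be monotone. To keep the optimization convex, we split each resource into a continuum of lanes that may be filled in any order.

**Definition 2 (Fillings and potential)** *A filling is a family $z$ of measurable functions $z_e:[0,1]\to[0,1]$ whose load $[z]\triangleq(\int_0^1z_e)_{e\in E}$ lies in $X$. Let $Z$ be the set of fillings, and let $\mathbf 1_x\triangleq(\mathbf 1_{[0,x_e]})_e\in Z$ for $x\in X$. Write $\operatorname{Ent}(z_e)\triangleq\int_0^1h(z_e(v))\,dv$, where $h$ is the binary entropy in nats.*

*For a family $q=(q_e)$ of step functions on $[0,1]$, let $\langle q,z\rangle\triangleq\sum_e\int_0^1q_ez_e$ and*

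$$F(q,\sigma,t)\triangleq\mathbb E\max_{z\in Z}\Big\{-\langle q,z\rangle+\sum_e\Big(\sigma_eW_e[z]_e+t_e\operatorname{Ent}(z_e)-\big([z]_e+\tfrac Lm\big)\log(\sigma_et_e)\Big)\Big\}.\tag{4}$$

*The potential is $\Psi(q)\triangleq\min\{F(q,\sigma,t):\sigma,t\in(0,n^8]^E\}$.*

Both optima exist and are unique. By strict concavity of $h$, averaging $z_e$ over an interval on which $q_e$ is constant improves the objective, unless $z_e$ is already constant there. The inner problem is therefore finite-dimensional, compact and strictly concave. The function $F$ is strictly convex in $(\sigma,t)$ and tends to infinity as any coordinate tends to zero.

For a bounded measurable function $f$ on $\mathbb R^E$, the Gaussian noise operator is

$$P_\rho f(U)\triangleq\mathbb E_W f\big(\rho U+\sqrt{1-\rho^2}\,W\big).$$

**The rule.** Start with $q=0$ and perform $N$ rounds of $4H$ steps each. One round proceeds as follows.

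1. Let $(\sigma,t)$ attain $\Psi(q)$, and let $z(W)$ be the corresponding maximizer in (4). Put
$$\tilde z(W)=(1-\tfrac1n)z(W)+\tfrac1n\mathbf 1_{x^0(W)},\qquad f(W)=[\tilde z(W)],\qquad \bar z=\mathbb E\tilde z(W),\qquad\mu=\mathbb Ef(W),$$
$$w_e=\mu_e+\frac Lm,\qquad M_e=\int_{\mu_e}^1\bar z_e,\qquad \Delta_e=\mathbb E[W_ef_e(W)],\qquad d_e=\frac{\rho\Delta_e}{100}.$$

2. Draw a fresh standard Gaussian vector $U$, and set $D=\big(P_\rho f(U)-\mu\big)/25$.

3. Use the preferred load $\mu$ for $2H$ steps, and then $\mu+D$ for $2H$ steps. In each of these two phases, average $x^k_ey^k_e$ over the last $H$ steps. Let $Q_e$ be the second average minus the first.

4. Let $\pi_e=\Pr(|D_e|\ge d_e)$ and $\lambda_e=2\,\mathbb E|D_e|/M_e$, both computed over $U$. Define
$$\alpha_e=\frac{(1-\lambda_e)\mathbf 1\{|D_e|\ge d_e\}}{\pi_eD_e},\qquad \chi_e(v)=\frac{\mathbf 1\{D_e(v-\mu_e)>0\}}{D_e}\min\Big\{\frac{4|D_e|}{M_e},1\Big\},$$
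with both equal to zero if $D_e=0$. Set $\hat g_e(v)=Q_e\big(\alpha_e+\chi_e(v)\big)$, and replace $q$ by $q+\eta\hat g$.

The coefficient $\alpha_e$ estimates the slope of $C_e$. The coefficient $\chi_e$ adds a kink at $\mu_e$, which pays for the cost of experimenting.

The inner problem in (4) is a separable convex program over $X$, and the outer problem is convex in at most $2m$ variables. We analyze the rule with exact optimization and exact Gaussian expectations, and do not claim a bound on its running time.

## 3. Proof of the Regret Bound

The proof has three steps. First, we show that $D_e$ is large enough to be informative but rarely large compared with $M_e$. Second, we bound the regret of a round by a linear expression in the mean of $\hat g$. Third, we show that $\Psi$ absorbs the estimation noise at a cost proportional to $L$.

Within a round, all expectations are conditional on the history before $U$ is drawn.

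### 3.1. The size of the experiment

**Lemma 3** *The potential $\Psi$ is convex, and for all $q$ and $x\in X$,*

$$\Psi(0)\le5L\Lambda,\qquad \Psi(q)+\langle q,\mathbf 1_x\rangle\ge-32L\Lambda.\tag{5}$$

*In every round, $f_e$ is nondecreasing in $W_e$, and*

$$\Delta_e\ge n^{-3},\qquad \Delta_e^2\le\mathbb E|f_e-\mu_e|\le2M_e\le2w_e,\tag{6}$$

$$\frac{w_e}{\Delta_e}\le2\sigma_e,\qquad\frac{w_e}{M_e}\le22\Lambda t_e,\qquad\sum_et_e\,\mathbb E\operatorname{Ent}(z_e(W))\le2L.\tag{7}$$

**Proof.** For fixed $z$ and $W$, the expression in (4) is jointly convex in $(q,\sigma,t)$. Hence $F$ and $\Psi$ are convex. Note that $\sum_e([z]_e+L/m)\le2L$. Taking $\sigma_e=t_e=1/n$ gives the first bound in (5). Taking $z=\mathbf 1_x$ for every $W$ gives the second.

Comparing the optimality of $z(W)$ at two values of $W_e$ shows that $[z(W)]_e$ is nondecreasing in $W_e$. Hence so is $f_e$, and (3) gives $\Delta_e\ge n^{-3}$. By Cauchy–Schwarz,
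$$\Delta_e^2\le\mathbb E(f_e-\mu_e)^2\le\mathbb E|f_e-\mu_e|.$$
Since $0\le\tilde z_e\le1$, we have $\int_{\mu_e}^1\tilde z_e\ge(f_e-\mu_e)_+$, and so $\mathbb E|f_e-\mu_e|\le2M_e$. Since $\int\bar z_e=\mu_e$, we also have

$$M_e=\int_{\mu_e}^1\bar z_e=\int_0^{\mu_e}(1-\bar z_e)\le\mu_e.\tag{8}$$

This proves (6). In particular $M_e\ge n^{-7}$.

Let $w_e^\circ=\mathbb E[z(W)]_e+L/m$. Then $w_e\le1.01w_e^\circ$, $w_e\le 2$ and $\sum_ew_e^\circ\le2L$. The maximizer in (4) is unique, so Danskin's theorem and dominated convergence allow us to differentiate $F$. The optimality conditions are

$$\sigma_e\,\mathbb E\big[W_e[z(W)]_e\big]\le w_e^\circ,\qquad t_e\,\mathbb E\operatorname{Ent}(z_e(W))\le w^\circ_e.\tag{9}$$

Each holds with equality unless the corresponding variable equals $n^8$. Summing the second condition gives the last bound in (7).

If $\sigma_e<n^8$, then $\sigma_e\Delta_e\ge(1-1/n)w_e^\circ\ge w_e/2$. If $\sigma_e=n^8$, the same bound follows from $\Delta_e\ge n^{-3}$.

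For the remaining bound, let
$$p=\mathbb E\Big[\int_0^{\mu_e}(1-z_e(W))+\int_{\mu_e}^1z_e(W)\Big].$$
By (8), $p\le2M_e/(1-1/n)\le3M_e$. Symmetry and concavity of $h$ give $\mathbb E\operatorname{Ent}(z_e(W))\le h(p)$. Using $h(p)\le p(1+\log(1/p))$ when $3M_e\le1$, and $h\le\log2$ otherwise, we obtain $h(p)\le21\Lambda M_e$. If $t_e<n^8$, equality in (9) now gives $w_e/M_e\le22\Lambda t_e$. If $t_e=n^8$, this follows from $M_e\ge n^{-7}$. ∎

Nelson's inequality states that $\|P_\gamma\varphi\|_r\le\|\varphi\|_{1+\gamma^2(r-1)}$ for $r>1$ and $0<\gamma\le1$, where the norms refer to standard Gaussian measure in any dimension. If $0\le\varphi\le1$, then $\|\varphi\|_p\le(\mathbb E\varphi)^{1/p}$. For such a function with positive mean, it follows that

$$\|P_\gamma\varphi\|_r\le(\mathbb E\varphi)^{1-\gamma^2(r-1)}.\tag{10}$$

We apply (10) twice, once to the load and once to its derivative.

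**Lemma 4** *We have $\mu+D\in X$ and $\mathbb ED=0$. For every $e$,*

$$\mathbb E\Big(\frac{4|D_e|}{M_e}-1\Big)_+\le\frac1n,\qquad\pi_e\ge\frac12,\qquad\lambda_e\le1,\qquad n^{-6}\le d_e\le M_e.$$

**Proof.** The vector $P_\rho f(U)$ lies in $X$ and has mean $\mu$, which gives the first two claims. Fix $e$ and write $Y=P_\rho f_e(U)$.

Apply (10) to $|f_e-\mu_e|$ with $r=\Lambda$. By (6), this function has mean between $n^{-6}$ and $2M_e$. Hence
$$\|Y-\mu_e\|_\Lambda\le2M_e\exp(6\rho^2\Lambda^2)\le2.01M_e.$$
It follows that $\|4D_e/M_e\|_\Lambda\le\exp(-1)$. Since $(y-1)_+\le y^\Lambda$ for $y\ge0$, the first inequality follows.

Next, let $\varphi=\partial_eP_{1/2}f_e$. Monotonicity of $f_e$ gives $\varphi\ge0$. Gaussian integration by parts gives
$$\varphi(U)=\tfrac1{\sqrt3}\,\mathbb E_W\big[W_ef_e\big(\tfrac12U+\tfrac{\sqrt3}2W\big)\big]\le1,\qquad\mathbb E\varphi=\frac{\Delta_e}2\ge n^{-4}.$$
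Since $P_\rho=P_{2\rho}P_{1/2}$, we have $\partial_eY=2\rho P_{2\rho}\varphi$, which has mean $\rho\Delta_e$. By (10) with $r=2$ and $\Lambda\ge\log100$,
$$\mathbb E(\partial_eY-\rho\Delta_e)^2\le(\rho\Delta_e)^2\big(\exp(32\rho^2\Lambda)-1\big)\le\frac{(\rho\Delta_e)^2}{160}.$$

Apply the Gaussian Poincaré inequality $\operatorname{Var}\phi\le\mathbb E(\phi')^2$ to $Y-\rho\Delta_eU_e$ in the variable $U_e$. We obtain
$$Y-\mu_e=A+\rho\Delta_eU_e+B,$$
where $A$ depends only on the other coordinates of $U$ and $\mathbb EB^2\le(\rho\Delta_e)^2/160$. Therefore
$$\Pr\Big(|Y-\mu_e|<\tfrac{\rho\Delta_e}4\Big)\le\Pr\Big(|A+\rho\Delta_eU_e|<\tfrac{\rho\Delta_e}2\Big)+\Pr\Big(|B|>\tfrac{\rho\Delta_e}4\Big)\le\frac1{\sqrt{2\pi}}+\frac1{10}<\frac12.$$
This proves $\pi_e\ge1/2$.

Finally, $d_e/2\le\mathbb E|D_e|\le2M_e/25$. This gives $\lambda_e\le1$ and $d_e\le M_e$. Also $d_e\ge n^{-3}/(4000\Lambda)\ge n^{-6}$. ∎

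### 3.2. A linear bound on the regret of one round

If the cost difference were measured exactly, the mean of $\hat g_e$ would be
$$g_e(v)\triangleq\mathbb E\big[\big(C_e(\mu_e+D_e)-C_e(\mu_e)\big)\big(\alpha_e+\chi_e(v)\big)\big].$$
By Lemma 4, $D_e(\alpha_e+\chi_e(v))\in[0,3]$. By (B1), the quantity inside this expectation therefore lies in $[0,3]$.

**Lemma 5** $\ \mathbb EC(\mu+D)-C(x^*)\le\langle g,\bar z-\mathbf 1_{x^*}\rangle+2m/n$.

**Proof.** We prove the inequality for one resource, with error $2/n$, and omit the index $e$.

Let $p\in[0,1]$ be a subgradient of $C$ at $\mu$, and define
$$G(x)=C(x)-C(\mu)-p(x-\mu)\in[0,1],\qquad J=\mathbb EG(\mu+D)=\mathbb EC(\mu+D)-C(\mu).$$
Let $\gamma=(C(\mu+D)-C(\mu))/D\in[0,1]$ be the secant slope, with $\gamma=p$ if $D=0$. For all $x\in[0,1]$,

$$\gamma(x-\mu)\le C(x)-C(\mu)+G(\mu+D).\tag{11}$$

Indeed, for $D\ne0$ we have $(\gamma-p)(x-\mu)=G(\mu+D)(x-\mu)/D$. This is at most $G(\mu+D)$ if $(x-\mu)/D\le1$. Otherwise it is at most $G(x)$, by convexity.

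Consider the nonnegative weights
$$\omega^\pm=\frac{1-\lambda}{\pi}\mathbf 1\{|D|\ge d\}+\frac{4D_\pm}M.$$
Since $\mathbb ED=0$, both have mean one. Also $\omega^\pm\le3+(4|D|/M-1)_+$. Let $\tilde g(v)$ equal $\mathbb E[\omega^+\gamma]$ for $v>\mu$ and $\mathbb E[\omega^-\gamma]$ for $v<\mu$. By Lemma 4, $|g-\tilde g|\le1/n$.

By (8),
$$\int\tilde g\,(\bar z-\mathbf 1_{[0,\mu]})=M\,\mathbb E[(\omega^+-\omega^-)\gamma]=4\,\mathbb E[D\gamma]=4J.$$
Now multiply (11) at $x=x^*$ by the weight whose sign is that of $x^*-\mu$, and take expectations. This gives
$$\int\tilde g\,(\mathbf 1_{[0,x^*]}-\mathbf 1_{[0,\mu]})\le C(x^*)-C(\mu)+3J+\frac1n.$$
Subtracting, and replacing $\tilde g$ by $g$, we obtain
$$\int g\,(\bar z-\mathbf 1_{[0,x^*]})\ge J+C(\mu)-C(x^*)-\frac2n.$$
Since $J+C(\mu)=\mathbb EC(\mu+D)$, this is the required inequality. ∎

### 3.3. Absorbing the noise

After $H$ steps with the same preferred load, every coordinate of the load is within $(1-a)^H\le n^{-10}$ of it. Thus
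$$Q_e=C_e(\mu_e+D_e)-C_e(\mu_e)+b_e+\xi_e,\qquad|b_e|\le2n^{-10},$$
where $\xi_e$ is a sum of $2H$ terms $\pm\zeta_e^k/H$. Since $|\alpha_e|+|\chi_e|\le6/d_e\le6n^6$, the term $b_e$ changes $\hat g_e$ by at most $1/n$.

**Lemma 6** *Let $V_e=\kappa(w_e+|D_e|)$, and let $W'$ be an independent standard Gaussian vector. Conditionally on $U$, every convex $\phi:\mathbb R^E\to\mathbb R$ satisfies*
$$\mathbb E\phi(\xi)\le\mathbb E\phi\big((V_eW'_e)_e\big).$$

**Proof.** Let $\zeta$ be sub-Gaussian with scale one, and let $\Gamma$ be standard normal. For $r\ge0$,
$$\mathbb E(\zeta-r)_+\le\int_r^\infty\exp(-v^2/2)\,dv=\sqrt{2\pi}\Pr(\Gamma>r)\le\mathbb E(5\Gamma-r)_+.$$
For the last step, bound the right side below by $5/\sqrt{2\pi}-r/2$ if $r\le1$, and by $4r\Pr(\Gamma>r)$ if $r\ge1$. The same bound holds for $-\zeta$, and $\mathbb E\zeta=0$. Hence $\mathbb E(\zeta-r)_+\le\mathbb E(5\Gamma-r)_+$ for all real $r$, so $5\Gamma$ dominates $\zeta$ in the convex order.

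In each measurement step, $x_e^k+L/m\le2(w_e+|D_e|)$. Work backward from the last such step. By conditional independence, we may replace the $\zeta_e^k$, one coordinate at a time, by independent centered Gaussians with standard deviation $10\nu(w_e+|D_e|)$. No replacement decreases the expectation of $\phi$. The resulting sums have standard deviation at most $V_e$, and adding further independent centered Gaussian noise cannot decrease the expectation either. ∎

**Lemma 7** *Let $\Pi(q)=\Psi(q)+\langle q,\mathbf 1_{x^*}\rangle$. In every round,*
$$\mathbb E\,\Pi(q+\eta\hat g)\le\Pi(q)-\eta\big(\mathbb EC(\mu+D)-C(x^*)\big)+10L\varepsilon^2+\frac{6\eta m}n.$$

**Proof.** Split $\hat g=\hat g^{(1)}+\hat g^{(2)}$, where $\hat g^{(1)}_e=\alpha_e\xi_e$ is constant in $v$. By convexity,

$$\Psi(q+\eta\hat g)\le\tfrac12\Psi(q+2\eta\hat g^{(1)})+\tfrac12\Psi(q+2\eta\hat g^{(2)}).\tag{12}$$

*The first term.* Lemma 4 and (7) give
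$$|\alpha_e|V_e\le4\kappa\frac{w_e}{d_e}\le32000\,\kappa\Lambda\sigma_e,$$
so $2\eta|\alpha_e|V_e\le\varepsilon\sigma_e$. Put $\sigma'=\sqrt{1-\varepsilon^2}\,\sigma$. Lemma 6 and convexity of $F$ yield
$$\mathbb E\Psi(q+2\eta\hat g^{(1)})\le\mathbb EF(q+2\eta\hat g^{(1)},\sigma',t)\le\mathbb EF\big(q+(\varepsilon\sigma_eW'_e)_e,\sigma',t\big).$$
In the last expression, the random coefficient of $[z]_e$ is $\sigma'_eW_e-\varepsilon\sigma_eW'_e$. These coefficients have the same joint law as $(\sigma_eW_e)_e$. So this expression differs from $F(q,\sigma,t)$ only in the logarithmic term, which increases by at most $-L\log(1-\varepsilon^2)$. Hence

$$\mathbb E\Psi(q+2\eta\hat g^{(1)})\le\Psi(q)+2L\varepsilon^2.\tag{13}$$

*The second term.* Fix $W$ and write $O(z)$ for the objective in (4). Apart from the entropy terms, $O$ is affine in $z$. Compare $z(W)$ with $(1-r)z(W)+rz$, divide by $r$, and let $r\downarrow0$. Fatou's lemma gives
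$$O(z)\le O(z(W))-\sum_et_e\int\operatorname{kl}\big(z_e\,\|\,z_e(W)\big),\qquad z\in Z,$$
where $\operatorname{kl}$ is the Bernoulli relative entropy.

Let $\psi(r)=\exp(r)-1-r$, and let $I$ be a Bernoulli variable with mean $p$. The variational formula for relative entropy gives
$$(p'-p)r-\operatorname{kl}(p'\|p)\le\log\mathbb E\exp\big(r(I-p)\big)\le p(1-p)\psi(|r|)\le h(p)\psi(|r|).$$
Apply this pointwise with $r=-2\eta\hat g_e^{(2)}(v)/t_e$, and average over $W$. Writing $z^\circ=\mathbb E_Wz(W)$, we obtain

$$\Psi(q+2\eta\hat g^{(2)})\le\Psi(q)-2\eta\langle\hat g^{(2)},z^\circ\rangle+\sum_et_e\,\mathbb E_W\operatorname{Ent}(z_e(W))\;\psi\Big(\frac{2\eta\|\hat g^{(2)}_e\|_\infty}{t_e}\Big).\tag{14}$$

We have $|\hat g_e^{(2)}|\le4+|\chi_e||\xi_e|$ and $|\chi_e|V_e\le5\kappa w_e/M_e$. Since $1\le w_e/M_e\le22\Lambda t_e$, the argument of $\psi$ in (14) is at most $\varepsilon(1+|\xi_e|/V_e)$. By Lemma 6,
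$$\mathbb E\psi\big(\varepsilon(1+|\xi_e|/V_e)\big)\le\varepsilon^2\,\mathbb E\exp(1+|W'_e|)\le9\varepsilon^2.$$
By (7), the last sum in (14) therefore has expectation at most $18L\varepsilon^2$.

*Combining the terms.* Since $\mathbb E[\xi\mid U]=0$, we have $\mathbb E\hat g^{(2)}=\mathbb E\hat g$ and $|\mathbb E\hat g_e-g_e|\le1/n$. Equations (12)–(14) give
$$\mathbb E\,\Pi(q+\eta\hat g)\le\Pi(q)-\eta\langle\mathbb E\hat g,z^\circ-\mathbf 1_{x^*}\rangle+10L\varepsilon^2.$$
Because $|z_e^\circ-\bar z_e|\le1/n$ and $|g_e|\le3$, this inner product is at least $\langle g,\bar z-\mathbf 1_{x^*}\rangle-4m/n$. Lemma 5 completes the proof. ∎

**Proof of Theorem 1.** Let $r(x)=C(x)-C(x^*)\ge0$, and let $\mu^j,D^j$ be the vectors used in round $j$. Sum Lemma 7 over the rounds, and use (5) and $N\varepsilon^2=\Lambda$. This gives

$$\sum_{j=1}^N\mathbb E\,r(\mu^j+D^j)\le\frac{47L\Lambda}\eta+1=O\big(L\Lambda^{3/2}(1+\kappa)\sqrt N\big).\tag{15}$$

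By Jensen's inequality, the same bound holds for $\sum_j\mathbb E\,r(\mu^j)$.

During a phase with preferred load $u$ and starting load $x'$, every load lies on the segment $[x',u]$. Its regret is therefore at most $r(x')+r(u)$. In the first phase $r(x')\le L$. In each later phase, $r(x')$ exceeds the regret of the previous preferred load by at most $mn^{-10}$.

Running the last round beyond step $T$ only adds nonnegative terms. Including the discarded resources, we obtain
$$R_T\le(2H+1)L+2+8H\sum_{j=1}^N\mathbb E\,r(\mu^j+D^j).$$
By (15) and $HN\le T$, the right side is $O\big(L\Lambda^{3/2}(\sqrt H+\nu)\sqrt T\big)$. Finally, $H\le11\Lambda/a$ and $\Lambda\le7\log(2mT)$, which gives (2). ∎

## 4. Learning Optimal Tolls in Congestion Games

Consider a nonatomic routing game with any number of origin-destination pairs and total demand one. Routes are simple paths with at most $L$ resources, and $X$ is the set of induced loads.

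The agents hold a public Bayesian belief $\theta^k$ about the latencies. Let $\bar\ell_e^{\,\theta}$ be the expected latency under belief $\theta$. We assume that it is continuous and strictly increasing. As in Wu et al. (2020), agents facing tolls $\tau^k$ prefer the Wardrop load

$$u^k=\arg\min_{x\in X}\sum_e\int_0^{x_e}\big(\bar\ell_e^{\,\theta^k}(v)+\tau_e^k\big)\,dv,\tag{16}$$

and they adjust their load according to (1).

**Theorem 8** *Assume (B1)–(B3), and suppose that the authority may reset the tolls in every step.*

*(i) There is a mechanism with real-valued tolls under which the dynamics (1), (16) satisfies (2), for every initial load and belief. If the network is acyclic, the tolls can be chosen nonnegative.*

*(ii) If, in addition, each $C_e$ is $\beta$-strongly convex, then*
$$\frac1T\sum_{k=1}^T\mathbb E\|x^k-x^*\|_2^2\le\frac{2cL(\nu+a^{-1/2})\log^2(2mT)}{\beta\sqrt T}.$$

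**Proof.** To induce a load $u$ chosen by the rule of Section 2, set $\tau_e^k=-\bar\ell_e^{\,\theta^k}(u_e)$. Each integral in (16) is then uniquely minimized at $x_e=u_e$. Hence $u^k=u$, and Theorem 1 applies.

In an acyclic network, number the nodes in topological order. Add to each toll a large common multiple of the difference between the numbers of its head and tail. This makes the tolls nonnegative and changes the objective in (16) only by a constant.

Part (ii) follows from $C(x)-C(x^*)\ge\frac\beta2\|x-x^*\|_2^2$. ∎

In a network with cycles, a flat fee per trip makes every traveler's total payment nonnegative, although some resources carry rebates. Restarting the rule with doubling horizons removes the need to know $T$.

Theorem 8 does not need assumption (A6) of Wu et al. (2020), an initial load that utilizes every resource, or a finite parameter set containing the truth. In exchange, it uses independent sub-Gaussian noise, step sizes bounded below, and rebates. Its convergence statement concerns time averages rather than the last iterate.

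The theorem also covers costs measured by the travelers themselves, where accuracy improves with the load. Suppose that the noise in $y_e$ has scale $x_e^{-1/2}$. Since $\sqrt{x}\le\frac12\sqrt{m/L}\,(x+L/m)$, assumption (B2) holds with $\nu=\frac12\sqrt{m/L}$. Thus
$$R_T=O\Big(\big(\sqrt{mLT}+L\sqrt{T/a}\big)\log^2(2mT)\Big).$$
For $a\ge L/m$, this is, up to logarithms, the rate known for semi-bandits with *linear* costs (Audibert et al., 2014).

We next show that the term $\nu L\sqrt T$ in (2) is necessary.

**Proposition 9** *For all integers $L,T\ge1$ and all $\nu>0$, there is a routing game with $2L$ resources, routes of length $L$, step sizes $a^k=1$, and a finite parameter set satisfying (B1)–(B2), with the following property. Under the uniform prior, every rule has expected regret at least $\frac L{16}\min\{T,\nu\sqrt T\}$.*

**Proof.** Connect $L$ pairs of parallel links in series, and let $\delta=\frac13\min\{1,\nu/\sqrt T\}$. In each pair, one link has latency $\delta(1+x/2)$ and the other has latency $\delta(2+x/2)$. The parameter specifies the better link in each pair. Observed costs have independent $\mathcal N(0,\nu^2)$ noise.

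A pair with load $p$ on its worse link has total cost $\delta(3/2+p^2)$, so its regret is $\delta p^2$.

Consider two parameters that differ in one pair. The relative entropy between the corresponding laws of the history is at most $T\delta^2/\nu^2\le1/9$. By Pinsker's inequality, their total variation distance is at most $1/4$. Since $p^2+(1-p)^2\ge1/2$, the expected regrets of this pair under the two parameters sum to at least $3\delta/8$ in every step. Averaging over parameters and summing over pairs and steps gives $3\delta LT/16$. ∎

Finally, the usual remedies for incomplete learning cannot achieve (2). Posterior sampling and optimism over parameters both select a candidate parameter and use its socially optimal load. This can be expensive even when all resources remain utilized.

**Proposition 10** *For all $m\ge2$ and $T\ge1$, there is a game on $m$ parallel links with $L=\nu=a=1$ and a finite parameter set satisfying (B1)–(B2), with the following property. Every rule for which each $x^k$ is socially optimal for some parameter has expected regret at least $\frac1{11}\min\{T,\lfloor m/2\rfloor\}$ under the uniform prior.*

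**Proof.** Let $\delta=1/(100mT)$. Under parameter $s\in E$, link $s$ has latency $1/4+\delta x$ and every other link has latency $1/4+x/4$. The noise is independent standard Gaussian.

The optimum for $s$ places a load in $(0,4\delta]$ on every other link, and hence at least $0.96$ on link $s$. Using the optimum of a wrong parameter therefore incurs regret at least $1/5$.

Consider a reference model in which all links have latency $1/4+x/4$. In this model, the probability that the rule selects $s$ within $k$ steps is at most $k/m$ on average over $s$. Until $s$ is selected, the observations under parameter $s$ differ from the reference model on one link only, with a mean difference of at most $\delta$. By Pinsker's inequality, the selection probability changes by at most $\delta\sqrt T/2\le1/100$.

Hence, in each step $k\le\min\{T,m/2\}$, the selected parameter is wrong with probability at least $0.49$. Summing over these steps proves the claim. ∎

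For $T=m$, such rules have regret of order $m$, whereas Theorem 1 gives $O(\sqrt m\log^2m)$.

We have not determined whether (2) survives arbitrary correlation of the noise across resources, or a restriction to nonnegative tolls on networks with cycles. We also do not know whether the factor $a^{-1/2}$ is necessary.
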